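# Context-dependent self-exciting point processes with hidden categories: network estimation through an unknown classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-dependent network describes how an event of one category at one node changes the rate of each category at other nodes. Existing risk bounds for these networks treat the recorded marks as the variables that drive the process. In applications, the marks come from a classifier or topic model whose errors are unknown and vary between nodes. We study the multinomial autoregressive model when the true categories are never observed and each node has its own unknown mark distributions. We show that the influence graph on $M$ nodes can be recovered in polynomial time from one trajectory of length $O(\log M)$, provided the marks are informative and the nonzero influences are bounded away from zero. If the categories also behave differently in the network, and influence along parallel paths is bounded, we estimate the whole influence tensor and every confusion matrix at the rate known for exact labels. We need no labelled events, no stationarity or mixing, and no constant bound on the degrees. A lower bound shows that the condition on parallel paths cannot be removed when there are at least three categories.

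## 1 Introduction

Influence in a network depends on content. One news outlet may lead another on finance and follow it on sport. Zheng, Raskutti, Willett and Mark (2020) model this with a multinomial autoregressive process on $M$ nodes and $K$ categories. For a network with $s$ edges observed for $T$ steps, they prove a squared error bound of order $s\log M/T$.

That bound requires the exact category of every event, which those authors point out is usually unavailable. Their own data are labelled by a topic model and by a neural network trained on proxy labels. They either round the resulting membership vectors or model the vectors directly. In both analyses, the recorded mark is what triggers future events.

We consider the case in which nodes react to the true category, while the analyst sees only an imperfect classification. Three difficulties arise.

1. The data form a hidden Markov model with $(K+1)^M$ states.
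2. Misclassification creates false predictors. Suppose $j$ and $j'$ share a parent and only $j$ influences $r$. The mark of $j'$ still helps to predict $r$, because it carries information about the hidden category of $j$.
3. Correcting the network estimate requires the confusion matrices. Without labels, these can only be learned through the unknown network.

Our approach uses a feature of event data: **a classifier can mislabel an event, but it does not mislabel silence.** By restricting to times when a node is silent, we condition exactly on its hidden state.

**High-dimensional setting.** The number of nodes may be exponential in $T$, and the in-degree $\rho$ may grow. Waiting for all parents of a node to be silent would take time exponential in $\rho$. We therefore silence only a bounded number of nodes and control the others by reweighting.

### 1.1 Contributions

- We recover the influence graph from $O(\log M)$ observations under unknown, node-specific misclassification, with no restriction on the shape of the graph (Theorem 1).
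- We give a polynomial-time estimator of the influence tensor and all confusion matrices. Its squared error per node is $O(\rho\log M/T)$ once $T\gtrsim\rho\log M$. If outgoing influence is bounded, its total squared error is $O(s\log M/T)$, the bound of Zheng et al. for exact labels (Theorem 2).
- We show that when a node reaches another through many intermediaries, hidden categories can force $T\gtrsim\rho^{K-1}$ (Theorem 3).

### 1.2 Related Work

The multinomial model appears in Tank et al. (2017). Its analysis by Zheng et al. (2020) builds on Hall et al. (2016). For corrupted observations, Loh and Wainwright (2012) treat linear regression, Mark et al. (2019) treat Bernoulli autoregression with missed events, and Goel et al. (2019) treat Ising models. These guarantees use a corruption mechanism that is known or can be estimated directly.

Unknown noise can make a graphical model unidentifiable (Bresler et al., 2008). For trees, recovery is possible up to an equivalence class (Katiyar et al., 2020; Casanellas et al., 2021). Mossel and Sridhar (2026) recover bounded-degree Hawkes graphs despite hidden nodes and imprecise times, but the type of each observed event is known.

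Hidden Markov models with unknown emissions are identifiable under rank conditions (Allman et al., 2009; Gassiat et al., 2016) and can be learned spectrally (Hsu et al., 2012; Anandkumar et al., 2012). Applied directly here, those methods have cost exponential in $M$. Zhang et al. (2015) reduce the cost for chains coupled along a known tree of small depth. We are not aware of an earlier guarantee with logarithmic sample size when both a general coupling graph and the emission laws are unknown.

Section 2 presents the model and estimators, and Section 3 states the guarantees. Section 4 proves them, with proofs of lemmas in the appendix.

## 2 Problem Formulation and Estimators

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_K(\cdot)$ for the $K$th singular value, and $\dagger$ for the pseudoinverse. Exponentials and logarithms of vectors are entrywise. For a random vector, $\operatorname{Var}(V)=E\|V-EV\|^2$. Throughout, $M,K\ge2$ and $\mathcal X=\{0,e_1,\dots,e_K\}\subset\mathbb R^K$.

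### 2.1 Multinomial Model with Hidden Categories

The hidden state $X^t_m\in\mathcal X$ is $e_k$ if node $m$ has an event of category $k$ at time $t$, and is $0$ if the node is silent. The initial state is arbitrary. Given the past, the $X_m^{t+1}$ are independent, with

$$
\mathbb E[X_m^{t+1}\mid X^t]=p(\mu_m(X^t)),\qquad \mu_m(x)=\nu_m+\sum_jA_{mj}x_j. \tag{1}
$$

Here $p(\mu)=p_0(\mu)e^\mu$ and $p_0(\mu)=(1+\sum_ke^{\mu_k})^{-1}$. The block $A_{mj}\in\mathbb R^{K\times K}$ is the influence of $j$ on $m$.

We observe only the marks $Z_m^t$, $0\le t\le T$, which are independent given the hidden trajectory. If $X_m^t=0$, then $Z_m^t=0$. If $X_m^t=e_k$, then $Z_m^t$ has an arbitrary distribution $F_{mk}$ on the probability simplex in $\mathbb R^K$. The *confusion matrix* $Q_m$ has the mean of $F_{mk}$ as its $k$th column. All of $A$, $\nu$ and $F$ are unknown.

This covers both misclassified labels and logistic-normal membership vectors. Zheng et al. simulate logistic-normal contamination too, but there the contaminated vector drives the dynamics.

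We first round each mark independently at random. Set $Y_m^t=e_k$ with probability $Z^t_{mk}$, and $Y_m^t=0$ if $Z_m^t=0$. Then

$$
\mathbb E[Y_m^t\mid X]=Q_mX_m^t,\qquad Y_m^t=0\iff X_m^t=0 .
$$

From now on, "marks" refers to the $Y_m^t$.

### 2.2 Reweighting the Trajectory

Let $\widehat E$ denote the average over the windows $(Y^-,Y,Y^+)=(Y^{t-1},Y^t,Y^{t+1})$, $2\le t\le T-1$. Put $\tau=C_K\sqrt{\log M/T}$, where $C_K$ is a large constant depending only on $K$.

A *weight* $w$ is a product of factors, with at most one factor for each mark $Y_j$ or $Y_j^-$. A factor at $Y_j$ is either a *silence* $\mathbf 1\{Y_j=0\}$ or a *tilt* $1\pm Y_{jk}/2$, and likewise at $Y_j^-$. The *size* of $w$ is its number of factors. Define

$$\widehat E_wf=\widehat E[wf]/\widehat E[w],$$

and let $\widehat{\operatorname{Cov}}_w$ be the corresponding covariance. A *present weight* has no factor in $Y^-$. When a present weight $w$ silences a designated node $m$, we write $w'$ for the weight with that factor removed.

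The following routine tries to make the intensity of a receiver $r$ nearly constant.

**Tilt$(r,W,J,\eta)$.** Start from $w=\mathbf 1\{Y_W=0\}$. While there are a category $k$ and a node $j\in J$ with no factor at $Y_j$ such that

$$v=\widehat{\operatorname{Cov}}_w(Y_r^+,Y_{jk})\quad\text{satisfies}\quad\|v\|>\eta,$$

multiply $w$ by $1+\varsigma Y_{jk}/2$. Here $\varsigma\in\{\pm1\}$ is chosen so that $\varsigma\langle v,\widehat E_wY_r^+\rangle\ge0$. Return $w$ and the set $U$ of tilted nodes.

The *lagged version* for node $m$ takes a present weight $w_0$ with no factor at $Y_m$. It starts from $w_0\mathbf 1\{Y_W^-=0\}$ and runs the same loop with $(Y_m,Y^-)$ in place of $(Y_r^+,Y)$.

### 2.3 Estimating the Graph

Fix a resolution $\beta\in(0,1]$. Set $\eta=c_1\beta^2$ and $N=2\lceil1/\eta\rceil+1$. For each ordered pair $(r,m)$, start from $W_1=\{m\}$ and compute

$$
(w_q,U_q)=\mathrm{Tilt}(r,W_q,[M],\eta),\qquad W_{q+1}=W_q\cup U_q,\qquad 1\le q\le N.
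$$

Define

$$
\Gamma_{rm}=\operatorname*{median}_{q\le N}\big\|\widehat{\operatorname{Cov}}_{w_q'}(Y_r^+,Y_m)\big\|,\qquad
\mathcal H(\beta)=\{(r,m):\Gamma_{rm}\ge c_2\beta\}.
$$

The constants $c_1,c_2$ are chosen in Section 4.1.

### 2.4 Estimating the Network

We use two further routines. Let $\sigma>0$ be a lower bound on all the $\sigma_K(Q_m)$.

**Diag.** Given $K\times K$ matrices $\Theta_\alpha$, return a minimizer $\widehat Q$ of

$$\max_\alpha\|\operatorname{offdiag}(\widehat Q^{-1}\Theta_\alpha\widehat Q)\|.$$

The search is over column-stochastic matrices with $\sigma_K(\widehat Q)\ge\sigma/2$ and entries in $\lceil1/\tau\rceil^{-1}\mathbb Z$.

**Fit$(r,l,w)$.** This routine takes estimates $\widehat Q_j$ and a present weight $w$ with silent set $W$. If $w$ contains the factor $1+\varsigma Y_{jk}/2$, form $Q_j^w$ by multiplying row $k$ of $Q_j$ by $1+\varsigma/2$ and renormalizing the columns. Otherwise let $Q_j^w=Q_j$. Form $\widehat Q_j^w$ in the same way, and put

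$$
\widetilde X_j=(\widehat Q_j^w)^{-1}Y_j,\qquad \widetilde X_r^+=\widehat Q_r^{-1}Y_r^+ .
$$

For $b=(b_0,(b_j)_{j\notin W})$ with $b_0\in\mathbb R$ and $b_j\in\mathbb R^K$, let $\|b\|_{\mathrm g}=\sum_{j\notin W}\|b_j\|$ and

$$
\ell_b(x)=b_0+\sum_{j\notin W}\langle b_j,x_j\rangle,\qquad
h_b(x)=e^{b_0}\prod_{j\notin W}\big(1+\langle e^{b_j}-\mathbf 1,x_j\rangle\big),
$$

$$
\widehat L(b)=\widehat E_w\big[\mathbf 1\{Y_r^+=0\}\,h_b(\widetilde X)-\widetilde X^+_{rl}\,\ell_b(\widetilde X)\big].
$$

Let $\mathcal B=\{b:|b_0|\le R+1,\ \|b\|_{\mathrm g}\le R+1\}$, with $R$ as in (A1) below. Return any $\widehat b\in\mathcal B$ such that

$$
\langle\nabla\widehat L(\widehat b),\widehat b-b\rangle+\lambda\|\widehat b\|_{\mathrm g}-\lambda\|b\|_{\mathrm g}\le\tau^2\qquad\text{for all }b\in\mathcal B. \tag{2}
$$

Thus only an approximate stationary point is needed.

The estimator uses small constants $\eta_0,\eta$ and a penalty $\lambda$ that is a constant multiple of $\tau$. They are chosen in Section 4.2, and this $\eta$ is separate from the one used inside $\mathcal H(\cdot)$.

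**Step 1: weights and instruments.** Let $\mathcal H_0=\mathcal H(\gamma/2)$, with $\gamma$ as in (A3) and (A4) below. Let $\mathcal I_m=\{i:(m,i)\in\mathcal H(\eta_0^3)\}$. For each $(r,m)\in\mathcal H_0$, obtain $w$ from $\mathrm{Tilt}(r,W,J,\eta)$, where

$$
W=\{m\}\cup\{j:(r,j)\in\mathcal H(\eta^3)\},\qquad
J=\{j:(j,i)\notin\mathcal H(\eta^2)\text{ for all }i\in\mathcal I_m\}.
$$

Then run the lagged $\mathrm{Tilt}(m,\mathcal I_m,[M],\eta_0)$ with $w_0=w'$. Let $g(Y^-)$ be the product of the tilts it adds, and define the vector

$$
\xi=g(Y^-)\,\big(\mathbf 1\{Y^-_{\mathcal I_m}=y\}\big)_{y\in\mathcal X^{\mathcal I_m}} .
$$

The objects $w,w',\xi$ depend on $(r,m)$.

**Step 2: initialization.** For each $m$, obtain $\widehat Q_m$ by applying Diag to the family

$$
\Theta_{rl}=\widehat E_{w'}[Y^+_{rl}Y_m\xi^\top]\;\widehat E_{w'}[Y_m\xi^\top]^\dagger,\qquad (r,m)\in\mathcal H_0,\ l\le K. \tag{3}
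$$

**Step 3: refinement.** Update all the $\widehat Q_m$ simultaneously, $\lceil\log_2T\rceil$ times, by applying Diag to

$$
\Theta_{rl}=\widehat E_{w'}[\widetilde X^+_{rl}Y_m\xi^\top]\;\widehat E_{w'}[\mathbf 1\{Y_r^+=0\}h_{\widehat b}(\widetilde X)Y_m\xi^\top]^\dagger,\qquad \widehat b=\mathrm{Fit}(r,l,w). \tag{4}
$$

**Step 4: output.** Row $l$ of $\widehat A_{rj}$ is the block $\widehat b_j$ of $\mathrm{Fit}(r,l,1)$.

### 2.5 Connection to Prior Work

Recovering a confusion matrix as the eigenvectors of a ratio of moment matrices is classical (Chang, 1996; Hu, 2008). The potential argument for Tilt is related to greedy conditioning (Bresler, 2015), correlation rounding (Raghavendra and Tan, 2012) and linear-tilt localization (Chen and Eldan, 2022).

The loss in Fit is a relative of interaction screening (Vuffray et al., 2016). Debiasing such a loss one factor at a time is an idea of Goel et al. (2019). Our treatment of stationary points follows Loh and Wainwright (2015).

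The new ingredients are the combination of silence and tilts, which isolates one hidden variable in an unknown network, and the contraction in Step 3, which removes the remaining bias.

## 3 Theoretical Guarantees

We use the following notions.

(i) **Sparsity parameters.** Let $a_{mj}=\|A_{mj}\|$, $S_m=\{j:a_{mj}>0\}$, $\rho_m=|S_m|$, $\rho=\max_m\rho_m$ and $s=\sum_m\rho_m$.

(ii) **Outgoing influence.** Let $\Lambda$ and $R_{\rm out}$ be bounds such that

$$
\max_{r,i}\sum_{j\in S_r}a_{ji}\le\Lambda,\qquad \max_i\sum_ja_{ji}\le R_{\rm out}.
$$

Thus $\Lambda$ bounds the total influence of one node on the parents of another.

Each assumption below is imposed at every node $m$, and $0<\gamma\le1$.

- **(A1) Bounded intensity.** $\|\nu_m\|+\sum_ja_{mj}\le R$.
- **(A2) Informative marks.** $\sigma_K(Q_m)\ge\sigma$.
- **(A3) Categories are triggered differently.** There is a set $I_m$ of at most $K$ nodes, each with $a_{mi}\ge\gamma$, such that $\sigma_K(\Phi_m)\ge\gamma$. Here $\Phi_m$ has columns $\exp(\sum_{i\in I_m}A_{mi}x_i)$, $x\in\mathcal X^{I_m}$.
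- **(A4) Categories have different effects.** For all $k\ne k'$, some node $r$ has $\|A_{rm}(e_k-e_{k'})\|\ge\gamma$.

Up to factors of $K$, (A1) is the boundedness condition of Zheng et al. Assumption (A2) permits classifiers that are only slightly better than chance. Self-excitation within categories, $A_{mm}=aI$ for a fixed $a\neq0$, implies (A3) and (A4) whatever the other edges are.

For a given model, (A3) holds with some $\gamma>0$ exactly when the $K$ functions $x\mapsto e^{\mu_{mk}(x)}$ are linearly independent. To see this, add nodes to $I_m$ as long as the column span of $\Phi_m$ grows. When no node enlarges it, the span is invariant under entrywise multiplication by every remaining $\exp(A_{mi}x_i)$. It therefore equals the span obtained from all nodes.

### 3.1 Recovery of the Graph

**Theorem 1.** *Assume (A1) and (A2). There are $c_0,C>0$, depending only on $K,R,\sigma$, such that the following holds with probability at least $1-M^{-2}$. For every $\beta\in(0,1]$ with $T\ge\exp(C\beta^{-6})\log M$,*

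$$
\{(r,m):a_{rm}\ge\beta\}\subseteq\mathcal H(\beta)\subseteq\{(r,m):a_{rm}\ge c_0\beta\}.
$$

*In particular, $\mathcal H(\beta)$ is the exact directed graph if all nonzero blocks have norm at least $\beta$. For fixed $K,R,\sigma,\beta$, it is computed in $O(M^3T)$ operations.*

The proof is in Section 4.1. The theorem applies even when the confusion matrices are not identifiable.

### 3.2 Estimation of the Network and the Confusion Matrices

**Theorem 2.** *Assume (A1)–(A4). There are $C_1,C_2$ and tuning constants, depending only on $K,R,\sigma,\gamma,\Lambda$, with the following property. If $T\ge C_1\rho\log M$, then with probability at least $1-M^{-2}$ there are permutation matrices $\Pi_m$ such that*

$$
\mathrm{err}_m:=\|\widehat Q_m-Q_m\Pi_m\|^2+\sum_j\|\widehat A_{mj}-\Pi_m^\top A_{mj}\Pi_j\|^2
$$

*satisfies*

$$
\max_m\mathrm{err}_m\le C_2\frac{\rho\log M}{T}. \tag{5}
$$

*If the constants may also depend on $R_{\rm out}$, then in addition*

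$$
\sum_m\mathrm{err}_m\le C_2\frac{s\log M}{T}. \tag{6}
$$

*The estimator does not use $\rho$ or $s$, and it takes $M^3T^{O(K^2)}$ arithmetic operations.*

The proof is in Section 4.2.

One can always take $\Lambda=\min(\rho R,R_{\rm out})$. The constants are therefore uniform over networks of bounded in-degree with arbitrarily large hubs. They are also uniform over networks of unbounded degree with bounded outgoing influence. Letting $T\to\infty$ shows that every model satisfying (A2)–(A4) has identifiable $A$ and $Q$, up to the permutations.

The permutations only reflect that hidden categories have no names. Suppose each diagonal entry of $Q_m$ exceeds the other entries in its column by a fixed margin. Then ordering the columns of $\widehat Q_m$ by their largest entries gives $\Pi_m=I$, after increasing $C_1$.

Neither (A3) nor (A4) can simply be deleted. Suppose $m$ has one parent and no children. Alternatively, suppose it has no parents and one child, which has no other parent. In either case, replacing $X_m$ by $Y_m$ gives another model of the form (1), because a node with one parent can have any positive transition table. The new model has $Q_m=I$ and the same law of $Y$.

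### 3.3 The Cost of Parallel Paths

**Theorem 3.** *For each $K\ge3$ there are $R,\sigma,\gamma,c>0$ such that the following holds for every $n\ge1$. There are two models satisfying (A1)–(A4), with the same graph, $M=2n+3$ and $\rho=n+2$, for which:*

1. *the values of one block norm $a_{rm}$ differ by at least $c$;*
2. *the laws of the observations are within total variation distance $1/2$ whenever $T\le cn^{K-1}$.*

The proof is in Section 4.3.

Block norms do not depend on the labelling. Hence, in one of these two models, any estimator has error at least $c/2$ with probability at least $1/4$. Since $n^{K-1}\gg\rho\log M$, Theorem 2 is false with constants independent of $\Lambda$. When the confusion matrices are known, Lemma 4.6 below gives (5) with no condition on $\Lambda$. The obstruction is thus caused by not knowing the classifier.

## 4 Proofs

We compare empirical averages with the following reference law $P$. Choose $t$ uniformly from $\{2,\dots,T-1\}$ and run a fresh copy of the model for three steps from the realized state $X^{t-2}$. Call the resulting states $(X^-,X,X^+)$ and their marks $(Y^-,Y,Y^+)$. Define $E_wf=E[wf]/E[w]$, with law $P_w$.

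The law $P$ is random, but our bounds hold for every distribution of its starting state. This is why no mixing condition is needed. We abbreviate $\mu_r(X)$ to $\mu_r$.

By (A1), every state in (1) has conditional probability at least $p_*=e^{-R}/(1+Ke^R)$. On the ball $\|\mu\|\le R$, the Jacobian $\operatorname{diag}(p)-pp^\top$ of $p$ lies between $p_*^2I$ and $I$. Comparing two independent copies of a random $\mu$ in this ball gives

$$
E\langle p(\mu),\mu-E\mu\rangle\ge p_*^2\operatorname{Var}(\mu). \tag{7}
$$

### 4.1 Proof of Theorem 1

In this subsection, constants depend only on $K,R,\sigma$. For a polynomial $f=\sum_\phi f_\phi\phi$ in the entries of $(Y^-,Y,Y^+)$, written in monomials, put $\|f\|_*=\sum_\phi|f_\phi|2^{\deg\phi}$. This norm is submultiplicative. Let $B=8(1+2K)/p_*$.

**Lemma 4.1 (Deviation bound).** *With probability at least $1-M^{-2}$,*

$$|\widehat E_wf-E_wf|\le B^n\tau\|f\|_*$$

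*simultaneously for all polynomials $f$, all $n\ge1$ with $B^n\tau\le1$, and all weights $w$ of size at most $n$.*

The proofs of Theorems 1 and 2 are deterministic on this event. In particular, weights and coefficients may depend on the data.

**Lemma 4.2 (Reweighted law).**

*(a) Under any $P_w$, the marks are independent given the hidden states. An untilted mark keeps its confusion matrix. A tilted mark has confusion matrix $Q_j^w$, with $\sigma_K(Q_j^w)\ge\sigma/3$. The law of $X^+$ given $(X^-,Y^-,X,Y)$ is unchanged. If $w$ has no factor at $Y_m$, so is the law of $X_m$ given $(X^-,Y^-)$.*

*(b) For a present weight with silent set $W$ and any vectors $v_j$,*

$$\operatorname{Var}_w\Big(\sum_j\langle v_j,X_j\rangle\Big)\ge c\sum_{j\notin W}\|v_j\|^2.$$

*(c) If a present weight $w$ silences $m$, then $E_{w'}f\le p_*^{-1}E_wf$ for every nonnegative function $f$ of $(X_j)_{j\ne m}$.*

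**Lemma 4.3 (Nearly constant intensity).** *Tilt stops with $|U|\le9/\eta^2$. If $\eta\le1$ and the output has size at most $n$, with $CB^n\tau\le\eta$, then*

$$
\operatorname{Var}_w(\mu_r)\le C\Big(\eta+\sum_{j\in U\cup(J^c\setminus W)}a_{rj}\Big).
$$

*The same holds for the lagged version, with $\mu_m(X^-)$ and $a_{mj}$ in place of $\mu_r$ and $a_{rj}$.*

Fix $(r,m)$. All weights in Section 2.3 have size at most $1+9N/\eta^2=O(\beta^{-6})$. The condition on $T$ therefore makes every sampling error at most $\eta$.

The sets $U_q$ are disjoint. By (A1), fewer than $1/\eta$ of them have $\sum_{j\in U_q}a_{rj}>R\eta$. Lemma 4.3 then gives $\operatorname{Var}_{w_q}(\mu_r)\le C\eta$ in more than half of the rounds.

Let $w$ be the weight in such a round. Put $u=\mu_r-A_{rm}X_m$ and $\bar u=E_wu=E_w\mu_r$. By Lemma 4.2(c),

$$
E_{w'}\|u-\bar u\|^2\le C\eta. \tag{8}
$$

Lemma 4.2(a) now yields

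$$
\widehat{\operatorname{Cov}}_{w'}(Y_r^+,Y_m)=Q_r\Sigma Q_m^\top+O(\sqrt\eta),\qquad
\Sigma=\operatorname{Cov}_{w'}\big(p(\bar u+A_{rm}X_m),X_m\big).
$$

Since $p$ is Lipschitz, $\|\Sigma\|\le Ca_{rm}$. By (7) and Lemma 4.2(b),

$$
a_{rm}\|\Sigma\|\ge\langle A_{rm},\Sigma\rangle\ge c\operatorname{Var}_{w'}(A_{rm}X_m)\ge ca_{rm}^2 .
$$

These bounds hold in a majority of rounds, so they pass to the median. By (A2), there is $c'>0$ with

$$
c'a_{rm}-C\sqrt\eta\le\Gamma_{rm}\le Ca_{rm}+C\sqrt\eta .
$$

Take $c_2=c'/2$, and choose $c_1$ so that $C\sqrt\eta\le c'\beta/4$. Both inclusions follow. Each pair requires a bounded number of scans of the data, at cost $O(MT)$ each. ∎

### 4.2 Proof of Theorem 2

Constants now depend on $K,R,\sigma,\gamma,\Lambda$. **Unnumbered constants, including those in $O(\cdot)$, do not depend on $\eta$.** We choose the parameters in this order:

1. $\eta_0$, as in Lemma 4.4;
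2. a small radius $\delta_0$;
3. a small $\eta$, which determines a bound $n$ on the sizes of all weights;
4. $\lambda=CB^n\tau$ with $C$ large, so that all sampling errors below are $O(\lambda)$;
5. $C_1$, so that Theorem 1 applies at the four resolutions used and $\rho\lambda^2\le\eta^2$.

By (A3), $\rho_m\ge1$ for every $m$. By Theorem 1, each $r$ belongs to at most $2R/(c_0\gamma)$ pairs $(r,m)\in\mathcal H_0$. Every pair witnessing (A4) has $a_{rm}\ge\gamma/\sqrt2$, so it belongs to $\mathcal H_0$.

The first lemma says that Step 1 makes the other inputs to $r$ nearly constant, while the past stays informative about $X_m$.

**Lemma 4.4 (Weights and instruments).** *There is a constant $\eta_0$ such that, for every $(r,m)\in\mathcal H_0$,*

$$
\operatorname{Var}_w(\mu_r)\le C\eta,\qquad \sigma_K(N_0)\ge c,\quad\text{where }N_0=E_{w'}[X_m\xi^\top].
$$

*The dimension of $\xi$ and the $\|\cdot\|_*$ norms of its entries are at most $C$.*

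**Lemma 4.5 (Joint diagonalization).** *Suppose $\|\Theta_\alpha-Q_mD_\alpha Q_m^{-1}\|\le\epsilon$ for all $\alpha$, where the $D_\alpha$ are diagonal and $\|D_\alpha\|\le C$. Suppose also that $\max_\alpha|D_{\alpha,kk}-D_{\alpha,k'k'}|\ge c$ for all $k\ne k'$. Then the output of Diag satisfies $\min_\Pi\|\widehat Q_m-Q_m\Pi\|\le C'(\epsilon+\tau)$.*

Write $\delta_m=\min_\Pi\|\widehat Q_m-Q_m\Pi\|$. Relabelling hidden categories changes neither the observations nor the assumptions. At the start of each pass, we may therefore assume that the minimizing permutations are identities.

**Lemma 4.6 (Regression with estimated confusion matrices).** *Assume (A1), (A2) and $\rho_r\ge1$. Suppose $\max_j\delta_j\le\delta_0$, with $\delta_0$ sufficiently small. Let $w$ be a present weight with silent set $W$ and size at most $n$, where $CB^n\tau\le\lambda\le1$. Define $G_j=(\widehat Q_j^w)^{-1}Q_j^w$, $GX=(G_jX_j)_{j\notin W}$, and*

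$$
\chi(\mu)=\sum_k(\widehat Q_r^{-1}Q_r)_{lk}\,e^{\mu_k-\mu_l},\qquad
\epsilon^2=\delta_r^2\operatorname{Var}_w(\mu_r)+\sum_{j\notin W}a_{rj}^2\delta_j^2+\rho_r\lambda^2 .
$$

*Every $\widehat b$ satisfying (2) obeys*

$$
\sum_{j\notin W}\|\widehat b_j-A_{rj}^\top e_l\|^2\le C\epsilon^2,\qquad
E_w\big|h_{\widehat b}(GX)-\chi(E_w\mu_r)\,e^{\mu_{rl}}\big|\le C\epsilon .
$$

*The constants depend only on $K,R,\sigma$. Such a point is found in $O(M\tau^{-4})$ proximal gradient steps.*

We will use two facts about $\chi$. First, $(\widehat Q_r^{-1}Q_rp(\mu))_l=p_0(\mu)e^{\mu_l}\chi(\mu)$. Second, $\chi-1$ and $\nabla\chi$ are $O(\delta_r)$ on the ball $\|\mu\|\le R$.

**Initialization.** Fix $(r,m)\in\mathcal H_0$ and define $u,\bar u$ as in Section 4.1. Lemmas 4.4 and 4.2(c) give (8). Therefore

$$
\widehat E_{w'}[Y_m\xi^\top]=Q_mN_0+O(\lambda),\qquad
\widehat E_{w'}[Y_{rl}^+Y_m\xi^\top]=Q_mD_{rl}N_0+O(\sqrt\eta),
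$$

where $D_{rl}$ is diagonal with $k$th entry $(Q_rp(\bar u+A_{rm}e_k))_l$. Since $\sigma_K(Q_mN_0)\ge c$, the matrix (3) equals $Q_mD_{rl}Q_m^{-1}+O(\sqrt\eta)$.

For $k\ne k'$, take $r$ from (A4). By (A2) and the lower bound on the Jacobian of $p$,

$$\|Q_rp(\bar u+A_{rm}e_k)-Q_rp(\bar u+A_{rm}e_{k'})\|\ge\sigma p_*^2\gamma.$$

Some $l$ therefore separates $k$ from $k'$. Lemma 4.5 gives $\max_m\delta_m\le C\sqrt\eta\le\delta_0$, for $\eta$ small enough.

**One refinement pass.** Suppose $\max_j\delta_j\le\delta_0$, and put

$$
\varepsilon_r^2=\eta\,\delta_r^2+\eta\sum_ja_{rj}\delta_j^2+\rho_r\lambda^2 .
$$

For $j\notin W$ we have $a_{rj}<\eta^3\le\eta$. Together with Lemma 4.4, this shows that the quantity $\epsilon$ in Lemma 4.6 is $O(\varepsilon_r)$. Define

$$N_1=E_{w'}\big[p_0(\mu_r)e^{u_l}X_m\xi^\top\big].$$

By (8), $N_1$ is within $O(\sqrt\eta)$ of the matrix obtained by multiplying row $k$ of $N_0$ by $p_0(\bar u+A_{rm}e_k)e^{\bar u_l}$, for each $k$. Hence $\sigma_K(N_1)\ge c$.

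Write (4) as $\Theta_{rl}=F_1F_0^\dagger$. Under $P_w$ we have $\mu_r=u$, and neither $u$ nor $h_{\widehat b}(GX)$ depends on $X_m$. Lemmas 4.6 and 4.2(c) thus give

$$E_{w'}|h_{\widehat b}(GX)-\chi(\bar u)e^{u_l}|\le C\varepsilon_r.$$

The function $h_{\widehat b}$ is affine in each argument and does not involve node $m$. Conditional independence of the marks then gives

$$
F_0=Q_mE_{w'}\big[p_0(\mu_r)h_{\widehat b}(GX)X_m\xi^\top\big]+O(\lambda)=\chi(\bar u)Q_mN_1+O(\varepsilon_r).
$$

Similarly,

$$
F_1=Q_mE_{w'}\big[p_0(\mu_r)e^{u_l}e^{(A_{rm}X_m)_l}\chi(u+A_{rm}X_m)X_m\xi^\top\big]+O(\lambda).
$$

Replace $u$ by $\bar u$ inside $\chi$ only. By (8) and the bound on $\nabla\chi$, this costs $O(\delta_r\sqrt\eta)$. We obtain

$$
F_1=\chi(\bar u)Q_mD_{rl}N_1+O(\varepsilon_r),
$$

where $D_{rl}$ is now the diagonal matrix with $k$th entry

$$
e^{(A_{rm})_{lk}}\,\frac{\chi(\bar u+A_{rm}e_k)}{\chi(\bar u)}=e^{(A_{rm})_{lk}}+O(\delta_0).
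$$

Since $\varepsilon_r=O(\sqrt\eta)$, we have $\sigma_K(F_0)\ge c$. It follows that $\Theta_{rl}=Q_mD_{rl}Q_m^{-1}+O(\varepsilon_r)$. For small $\delta_0$, (A4) gives the separation required in Lemma 4.5. The updated errors therefore satisfy

$$
(\delta_m^{\rm new})^2\le C\max_{r:(r,m)\in\mathcal H_0}\varepsilon_r^2 . \tag{9}
$$

**Contraction.** The constant in (9) does not depend on $\eta$. By (A1), we can choose $\eta$ so that

$$
\max_m(\delta_m^{\rm new})^2\le\tfrac12\max_m\delta_m^2+C\rho\lambda^2,\qquad C\rho\lambda^2\le\tfrac12\delta_0^2.
$$

The errors thus stay below $\delta_0$. After $\lceil\log_2T\rceil$ passes, $\max_m\delta_m^2\le C\rho\lambda^2$.

For (6), sum (9) over $m$. Each $r$ occurs a bounded number of times, so

$$
\sum_m(\delta_m^{\rm new})^2\le C\eta(1+R_{\rm out})\sum_m\delta_m^2+Cs\lambda^2 .
$$

Choose $\eta$ so that the first coefficient is also at most $1/2$. Since $s\ge M$, the final errors satisfy $\sum_m\delta_m^2\le Cs\lambda^2$.

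**Output.** Lemma 4.6 with $w=1$, summed over $l$, gives

$$
\sum_j\|\widehat A_{rj}-A_{rj}\|^2\le C\Big(\delta_r^2+\sum_ja_{rj}^2\delta_j^2+\rho_r\lambda^2\Big).
$$

Maximizing over $r$ proves (5). Summing over $r$ and using $\sum_ra_{rj}^2\le RR_{\rm out}$ proves (6).

Each pass calls Fit $O(M)$ times, and each gradient costs $O(MT)$ operations. The calls to Diag in a pass cost $O(M\tau^{-K^2})$ in total. With Theorem 1, this gives the stated running time. ∎

### 4.3 Proof of Theorem 3

Constants here depend only on $K$. The nodes are a hub $i$, a node $m$, a receiver $r$, $n$ relays $j$, and one extra node $j'$ for each relay. The process starts from $X^0=0$. All marks take values in $\mathcal X$, and all are exact except those of $m$.

**The network.** Set $A_{ii}=A_{ji}=A_{j'j}=A_{j'j'}=I$, with zero intercepts at these nodes. Let $v=(1,\dots,K)^\top$. For distinct numbers $\alpha_k>1$, set

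$$
\nu_r=-(\log K)\mathbf 1,\quad A_{rr}=I-\log\Big(\frac{e+K-1}{K}\Big)\mathbf 1\mathbf 1^\top,\quad A_{rj}=\frac{\mathbf 1v^\top}{n},\quad A_{rm}=\mathbf 1(\log\alpha)^\top .
$$

Put $z=\exp(n^{-1}\sum_j\langle v,X_j^t\rangle)$, where the sum is over relays. The odds of an event at $r$ at time $t+1$ are $z\alpha_k$ if $X_m^t=e_k$, and $z$ if $X_m^t=0$. The category of that event depends only on $X_r^t$.

Define $z_x=\exp\mathbb E[\langle v,X_j^t\rangle\mid X_i^{t-1}=x]$. The numbers $z_{e_k}$ are distinct, because

$$\log z_{e_k}=\frac{\langle v,\mathbf 1\rangle+(e-1)k}{e+K}.$$

The only parent of $m$ is $i$. Given $X_i^{t-1}=x$, let the odds of category $k$ against silence at $m$ be $\kappa_k(1+z_x\alpha_k)^{K-1}$, where $\kappa_k>0$. This determines $\nu_m$ and $A_{mi}$. All remaining blocks are zero.

**The two models.** In the first model, $\alpha_k=k+1$, $\kappa_k=1$, and $Q_m=Q$ is a fixed invertible stochastic matrix with positive entries. In the second, $\alpha'_k=\alpha_k+\epsilon$.

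Let $V(\alpha)=(\alpha_k^d)_{1\le k\le K,\,0\le d<K}$. For a small constant $\epsilon>0$, the matrix $QV(\alpha)V(\alpha')^{-1}$ has positive entries. Write it as $Q'\operatorname{diag}(\kappa')$ with $Q'$ column-stochastic. This defines the second model. For every polynomial $f$ of degree less than $K$ and every $y$,

$$
\sum_kQ_{yk}\kappa_kf(\alpha_k)=\sum_kQ'_{yk}\kappa'_kf(\alpha'_k). \tag{10}
$$

Both models satisfy (A1) and (A2) uniformly in $n$. At nodes other than $m$, the identity blocks and $A_{rr}$ give (A3) and (A4). At $m$, (A4) holds because the $\alpha_k$ are distinct. For (A3), the binomial theorem factors the matrix $((1+z_{e_l}\alpha_k)^{K-1})_{k,l}$ into two Vandermonde matrices and a positive diagonal matrix, so it is invertible. Finally, $a_{rm}=\sqrt K\|\log\alpha\|$ differs between the models by a positive constant.

**Indistinguishability.** Condition on all states of nodes other than $m$ up to time $t\ge1$, and on the marks of $m$ up to time $t-1$. The next block of observations consists of $Y_m^t$ and the states of the other nodes at time $t+1$. Its two conditional laws can differ only through the pair $(Y_m^t,\mathbf 1\{X_r^{t+1}=0\})$.

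Let $x=X_i^{t-1}$. Applying (10) to $f(a)=(1+z_xa)^{K-1}$ shows that $Y_m^t$ has the same conditional law in both models. If $Y_m^t=0$, the law of $X_r^{t+1}$ is also the same. The conditional probability of $\{Y_m^t=e_y,\ X_r^{t+1}=0\}$ is

$$
\mathbb P(Y_m^t=0\mid x)\sum_kQ_{yk}\kappa_k\frac{(1+z_x\alpha_k)^{K-1}}{1+z\alpha_k}.
$$

Polynomial division gives

$$
\frac{(1+z_xa)^{K-1}}{1+za}=(\text{a polynomial in }a\text{ of degree }K-2)+\frac{(1-z_x/z)^{K-1}}{1+za}.
$$

By (10), the two laws of the pair therefore differ entrywise by $O(|z-z_x|^{K-1})$. All their probabilities are bounded below, so their Kullback–Leibler divergence is $O(|z-z_x|^{2(K-1)})$.

Given $x$, $\log z$ is an average of $n$ independent bounded variables with mean $\log z_x$. Hoeffding's inequality gives $\mathbb E|z-z_x|^{2(K-1)}\le Cn^{-(K-1)}$. The first transition is identical in the two models. By the chain rule, the total divergence is at most $CTn^{-(K-1)}$, and Pinsker's inequality completes the proof. ∎

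## 5 Conclusion

A context-dependent network can be estimated without observing the true category of any event. Informative marks and exactly observed silence determine the graph. If the categories also differ in their causes and effects, the dynamics determine the classifier's errors. When influence along parallel paths is bounded, the risk bound matches the one for exact labels up to a constant. Theorem 3 shows that this can fail otherwise.

Our constants are very large, because the procedures condition on the joint silence of several nodes. We make no claim about their performance at practical sample sizes. We leave open the best dependence on $\Lambda$, the necessity of $\Lambda$ when $K=2$, and the case in which events can also be missed.

## A Proof of Lemmas

### A.1 Proof of Lemmas in Section 4.1

**Proof of Lemma 4.1.** Let $\phi$ be a monomial of degree $d\ge1$, and let $\phi_t\in\{0,1\}$ be its value on window $t$. Let $\mathcal F_t$ be generated by the states and marks up to time $t$. Then

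$$
\widehat E\phi-E\phi=\frac1{T-2}\sum_{t=2}^{T-1}\big(\phi_t-\mathbb E[\phi_t\mid\mathcal F_{t-2}]\big).
$$

Within each residue class of $t$ modulo 3, the summands are martingale differences bounded by one. The Azuma–Hoeffding inequality gives

$$\mathbb P(|\widehat E\phi-E\phi|>\sqrt d\,\tau)\le6e^{-(T-2)d\tau^2/18}.$$

There are at most $(3MK)^d$ monomials of degree $d$. For large $C_K$, the union bound over all degrees is at most $M^{-2}$. Outside this event, $|\widehat Ef-Ef|\le\tau\|f\|_*$ for every polynomial $f$.

Since $\mathbf 1\{Y_j=0\}=1-\sum_kY_{jk}$, a weight of size at most $n$ has $\|w\|_*\le(1+2K)^n$. Also $Ew\ge(p_*/2)^n$. Thus $B^n\tau\le1$ implies $\widehat Ew\ge Ew/2$, and

$$
|\widehat E_wf-E_wf|=\frac{|(\widehat E-E)[w(f-E_wf)]|}{\widehat Ew}\le\frac{4\tau\|w\|_*\|f\|_*}{Ew}\le B^n\tau\|f\|_* .\qquad∎
$$

**Proof of Lemma 4.2.** (a) Multiplying a product law by a product of single-coordinate factors gives another product law. A tilt changes the confusion matrix as described in Section 2.4. The row factors are at least $1/2$, and the column normalizers are at most $3/2$. This gives the singular value bound. The claims about transitions hold because $w$ is conditionally independent of the state being generated.

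(b) Given $X^-$, the $X_j$ remain independent under $P_w$. For $j\notin W$, every value has conditional probability at least $p_*/3$. Comparing the value $0$ with each $e_k$ shows that $\operatorname{Var}_w(\langle v_j,X_j\rangle\mid X^-)\ge(p_*/3)^2\|v_j\|^2$. Sum over $j$ and use the law of total variance.

(c) Conditional independence gives $E[wf]=E[w'f\,P(X_m=0\mid X^-)]\ge p_*E[w'f]$. Also $Ew\le Ew'$. ∎

**Proof of Lemma 4.3.** One step changes $\widehat E_wY_r^+$ by $\varsigma v/(2+\varsigma\widehat E_wY_{jk})$. By the choice of sign, its squared norm increases by at least $\eta^2/9$. The squared norm never exceeds one, so $|U|\le9/\eta^2$.

By (7) and Lemma 4.2(a),

$$
p_*^2\operatorname{Var}_w(\mu_r)\le\sum_j\langle A_{rj},\operatorname{Cov}_w(X_r^+,X_j)\rangle .
$$

The terms with $j\in W$ vanish. For $j\in J\setminus(W\cup U)$, the stopping rule and Lemma 4.1 give

$$
\operatorname{Cov}_w(X_r^+,X_j)=Q_r^{-1}\operatorname{Cov}_w(Y_r^+,Y_j)Q_j^{-\top}=O(\eta).
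$$

By (A1), these terms sum to $O(\eta)$. Each remaining term is $O(a_{rj})$.

In the lagged version, $E_w[X_m\mid X^-]=p(\mu_m(X^-))$ by Lemma 4.2(a), so the same argument applies. ∎

### A.2 Proof of Lemmas in Section 4.2

**Proof of Lemma 4.4.** Take $\eta_0^3\le\gamma$. Theorem 1 gives $I_m\subseteq\mathcal I_m$ and $|\mathcal I_m|\le R/(c_0\eta_0^3)$. The constants in parts (1) and (2) depend on neither $\eta_0$ nor $\eta$.

*(1) The weight leaves the parents of $m$ random.* By Theorem 1, $W\subseteq S_r$, and $a_{ji}<\eta^2$ whenever $j\in J$ and $i\in\mathcal I_m$. Since $U\subseteq J$ and $|U|\le9/\eta^2$,

$$\sum_{j\in W\cup U}a_{ji}\le\Lambda+9\qquad(i\in\mathcal I_m).$$

Changing $X_i^-$ changes each conditional probability of $X_j$ by a factor of at most $e^{4a_{ji}}$. The quantity $E[w'\mid X^-]$ is a product over nodes of nonnegative combinations of these probabilities. Moreover, the law of $X^-$ under $P$ is a mixture of product laws whose marginal probabilities are at least $p_*$. Therefore

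$$
\frac{P_{w'}(X^-=x)}{P_{w'}(X^-=\tilde x)}\le C_*:=p_*^{-1}e^{4(\Lambda+9)} \tag{11}
$$

whenever $x$ and $\tilde x$ differ in a single coordinate belonging to $\mathcal I_m$.

*(2) Choice of $\eta_0$.* For $x\in\mathcal X^{\mathcal I_m}$, let $P^x$ be $P$ reweighted by $w'g\,\mathbf 1\{X^-_{\mathcal I_m}=x\}$. Put

$$v=\nu_m+\sum_{j\notin\mathcal I_m}A_{mj}X_j^-,\qquad \bar v=E^0v.$$

The law $P^0$ is the one produced by the lagged Tilt. That routine tilts at most $9/\eta_0^2$ nodes, each with $a_{mj}<\eta_0^3$. Lemma 4.3 gives $E^0\|v-\bar v\|^2\le C\eta_0$.

Now let $x$ vanish outside $I_m$. The factor $g$ involves only nodes outside $\mathcal I_m$. By (11), the law of $(X_j^-)_{j\notin\mathcal I_m}$ under $P^x$ has density at most $C_*^{2K}$ with respect to its law under $P^0$. Hence

$$
E^xX_m=p\Big(\bar v+\sum_{i\in I_m}A_{mi}x_i\Big)+O(\sqrt{\eta_0}).
$$

There are at most $(K+1)^K$ such $x$. The main terms form the matrix $\Phi_m$ with its rows and columns multiplied by positive numbers that are bounded below. Its $K$th singular value is therefore at least $c\gamma$. Fix $\eta_0$ so small that the matrix with columns $E^xX_m$ has $K$th singular value at least $c\gamma/2$. From now on $\eta_0$ is a constant, and the bounds on $\xi$ follow.

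*(3) Rank of $N_0$.* Let $H$ be the matrix with columns

$$
E_{w'}\big[X_m\,g\,\mathbf 1\{X^-_{\mathcal I_m}=x\}\big]=E^x[X_m]\cdot E_{w'}\big[g\,\mathbf 1\{X^-_{\mathcal I_m}=x\}\big],\qquad x\in\mathcal X^{\mathcal I_m}.
$$

By (11), the scalar factor is at least $2^{-9/\eta_0^2}((K+1)C_*)^{-|\mathcal I_m|}$. Adding columns cannot decrease $\sigma_K$, so part (2) gives $\sigma_K(H)\ge c$. Conditional independence of the marks gives

$$N_0=H\Big(\bigotimes_{i\in\mathcal I_m}\operatorname{diag}(1,Q_i)\Big)^\top.$$

Thus $\sigma_K(N_0)\ge c\,\sigma^{|\mathcal I_m|}$.

*(4) Variance of $\mu_r$.* Every $j\notin J$ has $a_{ji}\ge c_0\eta^2$ for some $i\in\mathcal I_m$. Consequently $|S_r\setminus J|\le|\mathcal I_m|\Lambda/(c_0\eta^2)$. The sum in Lemma 4.3 therefore has $O(\eta^{-2})$ nonzero terms, each smaller than $\eta^3$. This gives $\operatorname{Var}_w(\mu_r)\le C\eta$. ∎

**Proof of Lemma 4.5.** Put $\epsilon'=\epsilon+\tau$. We may assume $\epsilon'$ is small, since otherwise the claim is trivial. The grid contains a feasible matrix within $O(\tau)$ of $Q_m$, so the minimum in Diag is $O(\epsilon')$.

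Let $G=\widehat Q_m^{-1}Q_m$. Both $G$ and $G^{-1}$ are bounded, and $GD_\alpha=D'_\alpha G+O(\epsilon')$ for some diagonal matrices $D'_\alpha$. Comparing two entries in row $a$ gives

$$G_{ak}G_{ak'}(D_{\alpha,kk}-D_{\alpha,k'k'})=O(\epsilon').$$

By separation, $G_{ak}G_{ak'}=O(\epsilon')$ for $k\ne k'$.

Every row of $G$ has an entry of magnitude at least $c$, so its other entries are $O(\epsilon')$. Every column of $G$ sums to one. Each column must therefore contain exactly one of the $K$ large entries, and that entry is $1+O(\epsilon')$. Thus $G$ is within $O(\epsilon')$ of a permutation matrix. ∎

**Proof of Lemma 4.6.** All sums are over $j\notin W$. We have $\|G_j-I\|\le C\delta_j$ and $G_j^\top\mathbf 1=\mathbf 1$. Write $\mu=\mu_r$ and $\bar\mu=E_w\mu$. By Lemma 4.2(a), replacing $\widehat E_w$ by $E_w$ in the loss gives

$$
L(b)=E_w\Big[p_0(\mu)\big\{h_b(GX)-e^{\mu_l}\chi(\mu)\,\ell_b(GX)\big\}\Big].
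$$

For $b\in\mathcal B$, we have $\|h_b(\widetilde X)\|_*\le C\prod_j(1+C\|b_j\|)\le C$. The same bound holds for its first and second partial derivatives in $b$. Lemma 4.1 therefore gives

$$
\sup_{b\in\mathcal B}\|\nabla\widehat L(b)-\nabla L(b)\|_\infty\le CB^n\tau. \tag{12}
$$

*(1) A comparison point.* Let $\theta_j=A_{rj}^\top e_l$. Define $b^*$ by

$$e^{b_j^*}=G_j^{-\top}e^{\theta_j},\qquad b_0^*=\nu_{rl}+\log\chi(\bar\mu).$$

Since $e^{b_j^*}-e^{\theta_j}=(G_j^{-\top}-I)(e^{\theta_j}-\mathbf 1)$, this is well defined for small $\delta_0$, and

$$
\|b_j^*-\theta_j\|\le C\delta_ja_{rj}. \tag{13}
$$

In particular, $b^*\in\mathcal B$, and its nonzero blocks lie in $S_r$. For $x\in\mathcal X$ we have $1+\langle e^{b_j^*}-\mathbf 1,G_jx\rangle=e^{\langle\theta_j,x\rangle}$. Hence $h_{b^*}(GX)=\chi(\bar\mu)e^{\mu_l}$ under $P_w$.

Put

$$
\Delta=\widehat b-b^*,\quad \ell=\ell_\Delta(GX),\quad \mathcal E^2=E_w\ell^2,\quad \mathcal R=\sum_j\delta_j(a_{rj}+\|\Delta_j\|)\|\Delta_j\| .
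$$

Both $\ell$ and $\mathcal R$ are bounded by constants. Lemma 4.2(b) and the Cauchy–Schwarz inequality give

$$
\sum_j\|\Delta_j\|^2\le C\mathcal E^2,\qquad |\Delta_0|\le\mathcal E+C\|\Delta\|_{\mathrm g},\qquad \mathcal R\le C\min\{\mathcal E,\ \epsilon\mathcal E+\delta_0\mathcal E^2\}. \tag{14}
$$

*(2) Lower bound on the population gradient.* For $b\in\mathcal B$, put $z=G_jX_j$ and $v=e^{b_j}-\mathbf 1$. The factor $1+\langle v,z\rangle$ is bounded below when $\delta_0$ is small, and

$$
\frac{\partial}{\partial b_{jk}}\log h_b(GX)=z_k+\frac{z_k(v_k-\langle v,z\rangle)}{1+\langle v,z\rangle}.
$$

The last numerator is linear in $v$ and vanishes when $z\in\mathcal X$. Since $\|z-X_j\|\le C\delta_j$, the fraction is $O(\delta_j\|b_j\|)$.

Along the segment from $b^*$ to $\widehat b$, it follows that $\langle\nabla_b\log h_b(GX),\Delta\rangle=\ell+O(\mathcal R)$. Integrating gives

$$
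h_{\widehat b}(GX)=\chi(\bar\mu)\,e^{\mu_l}\,e^{\ell+O(\mathcal R)}. \tag{15}
$$

Consequently,

$$
\langle\nabla L(\widehat b),\Delta\rangle=E_w\Big[p_l(\mu)\big\{\chi(\bar\mu)(e^\ell-1)\ell+(\chi(\bar\mu)-\chi(\mu))\ell\big\}\Big]+O(\mathcal R).
$$

Now use $(e^\ell-1)\ell\ge c\ell^2$, the bound $|\chi(\mu)-\chi(\bar\mu)|\le C\delta_r\|\mu-\bar\mu\|$, and (14). For small $\delta_0$ they yield

$$
\langle\nabla L(\widehat b),\Delta\rangle\ge c\mathcal E^2-C\epsilon\mathcal E . \tag{16}
$$

*(3) Upper bound from stationarity.* By (12), (14) and the choice of $\lambda$,

$$|\langle\nabla\widehat L(\widehat b)-\nabla L(\widehat b),\Delta\rangle|\le\lambda(\mathcal E+\|\Delta\|_{\mathrm g}).$$

Because $b^*$ is supported on $S_r$,

$$\|b^*\|_{\mathrm g}-\|\widehat b\|_{\mathrm g}+\|\Delta\|_{\mathrm g}\le2\sum_{j\in S_r}\|\Delta_j\|.$$

Taking $b=b^*$ in (2) therefore gives

$$
\langle\nabla L(\widehat b),\Delta\rangle\le\lambda\mathcal E+2\lambda\sum_{j\in S_r}\|\Delta_j\|+\tau^2\le C\lambda\sqrt{\rho_r}\,\mathcal E+\tau^2 .
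$$

Combining this with (16) shows that $\mathcal E\le C\epsilon$. The first claim follows from (13) and (14). The second follows from (15), which bounds its left side by $C(\mathcal E+\mathcal R)\le C\mathcal E$.

*(4) Computation.* On $\mathcal B$, the loss is bounded and its gradient is $\Omega$-Lipschitz, with $\Omega=CM$. A proximal step $b\mapsto b^+$ with step size $1/\Omega$ is computed by clipping the intercept and group soft-thresholding the other blocks. It decreases $\widehat L+\lambda\|\cdot\|_{\mathrm g}$ by at least $\Omega\|b^+-b\|^2/2$.

The optimality condition for this step bounds the left side of (2) at $b^+$ by $2\Omega\|b^+-b\|\operatorname{diam}(\mathcal B)$. The diameter is a constant. Among the first $q$ steps, one therefore makes this bound $O(\sqrt{\Omega/q})$. Taking $q=O(M\tau^{-4})$ gives (2). ∎
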